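# When Are Exploring Starts Enough? An Exact Criterion for Monte Carlo Exploring Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent counterexamples show that an adaptive choice of start distributions can keep Monte Carlo Exploring Starts (MCES) away from the optimum. We ask on which Markov decision processes this is possible, and answer exactly for initial-visit MCES with sample-average updates and noisy rewards. Call a suboptimal policy $\mu$ a *decoy* if $q_*(s,\mu(s))>\max_a q_\mu(s,a)$ in every state where its value is suboptimal. The algorithm converges to optimality under all strict exploring starts if and only if there is no decoy. This can be tested in polynomial time, and the test also returns the value of the worst policy that the algorithm can be made to use with positive frequency. The guarantee extends to first-visit MCES and needs no noise, but the converse does. When returns are replaced by their expectations, the same decision problem is PSPACE-hard, and there is a five-state example that always converges without noise but can fail with arbitrarily little Gaussian noise.

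## 1 Introduction

Consider a Markov decision process (MDP) with a finite set $\mathcal S$ of non-terminal states and a set $\mathcal X$ of $d$ state-action pairs. Rewards have means $r(s,a)$ and finite variances. Either $\gamma\in(0,1)$, or $\gamma=1$ and every policy terminates almost surely. Policies are deterministic and stationary. For $v:\mathcal S\to\mathbb R$, write
$$q[v](s,a)=r(s,a)+\gamma\sum_{s'\in\mathcal S}p(s'|s,a)\,v(s').$$
A policy $\pi$ has values $v_\pi$ and $q_\pi=q[v_\pi]$. The optimal values are $v_*$ and $q_*$.

MCES stores an estimate $q_k$ and integer counts $n_k$. Its policy $\pi_k$ is greedy for $q_k$, with ties broken by a fixed order of the actions. Iteration $k$ draws a pair from a distribution $\sigma_k$ and runs an episode from that pair under $\pi_k$. With *sample-average* (SA) learning rates, a pair $x$ with observed return $\tilde q_k(x)$ is updated by
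$$n_{k+1}(x)=n_k(x)+1,\qquad q_{k+1}(x)=q_k(x)+\frac{\tilde q_k(x)-q_k(x)}{n_{k+1}(x)}.\tag{1}$$
*Initial-visit* (IV) MCES applies (1) to the starting pair alone. *First-visit* (FV) MCES applies it at the first occurrence of every pair in the episode.

Let $\bar q_k$ follow (1) from $\bar q_0=q_0$, with the same policies and updated pairs, but with $q_{\pi_k}(x)$ in place of $\tilde q_k(x)$. Then
$$W_k(x):=n_k(x)\big(q_k(x)-\bar q_k(x)\big)\tag{2}$$
is the sum of the return errors at $x$. For both IV and FV, the strong Markov property makes it a martingale whose increments have bounded conditional variance.

A *start rule* chooses $\sigma_k$ from the history, subject to strict exploring starts: $\sigma_k(x)\ge\sigma_{\min}$ for all $k$ and $x$ and some constant $\sigma_{\min}>0$. An MDP is *safe* if IV/SA MCES converges almost surely to $q_*$ for every start rule and every initial condition $(q_0,n_0)$. A policy $\pi$ is *persistent* in a run if $\{k:\pi_k=\pi\}$ has positive upper density.

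Oliviers and Vinnicombe [1] use the start rule as a controller that steers MCES around a cycle of suboptimal policies in certain ring-shaped MDPs. This suggests a question about controllability. Given an MDP, can any such controller defeat MCES, and how bad a policy can it make persistent?

### 1.1 Previous work

One group of guarantees restricts the sampling. IV MCES converges when updates are effectively uniform over all pairs [2], or over the actions within each state [1, 3]. A second group restricts the MDP. Convergence holds when optimal policies never revisit a state [4], and when $\gamma<1/2$ [5]. These two results need less exploration than we assume, but their conditions are only sufficient.

The negative results concern specially built examples [1, 5, 6, 7]. Chen [7] also asks for a computable condition that excludes cycles in a state-value recursion with one fixed sampling distribution. Our question concerns action values and all start rules at once.

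We borrow two ideas. Our test repeatedly discards actions whose best case is no better than the worst case of a rival. This adapts the serially unoverwhelmed set of Friedman and Shenker [8], and is related to obvious dominance [9] and to action elimination in dynamic programming [10]. Our converse creates a small margin through a favourable event and then enlarges it by drift. In [1, 3] this device secures a better policy, whereas here it secures a worse one.

### 1.2 Contributions

The paper has three results. First, we give a polynomial-time test that guarantees convergence of IV/SA and FV/SA MCES, and otherwise bounds the value of every persistent policy. Second, we prove that both the test and the bound are exact for IV/SA MCES with noisy returns. No uniqueness or genericity assumption is needed. Third, we show that safety is PSPACE-hard to decide once the noise in the returns is removed.

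## 2 Criterion for MCES with sample-average updates

A suboptimal policy $\mu$ is a **decoy** if
$$q_*(s,\mu(s))>\max_a q_\mu(s,a)\qquad\text{whenever } v_\mu(s)<v_*(s).\tag{3}$$
The left side keeps the first action of $\mu$ and repairs all later decisions. The right side repairs only the first action. Thus the actions of a decoy look best if they were evaluated under an optimal policy and their rivals were evaluated under the decoy.

**Theorem 1.** *Assume*

1. ***Discounted or episodic MDP.*** *The conditions of Section 1 hold.*
2. ***Noisy returns.*** *Under every policy, the return from every pair has full support in $\mathbb R$.*

*Then the MDP is safe if and only if it has no decoy. If $\mu$ is a decoy, then for every initial condition there is a start rule under which, with positive probability, $q_k\not\to q_*$ and a policy with value $v_\mu$ is persistent. For rational $\gamma$, $r$ and $p$, the existence of a decoy can be decided in polynomial time.*

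Assumption 2 holds if each reward includes independent Gaussian noise of any positive variance. This section gives the test and the guarantee, neither of which uses that assumption. Section 3 gives the converse.

For $B\subseteq\mathcal X$, define
$$(T_Bv)(s)=\min\big(\{v_*(s)\}\cup\{q[v](s,a):(s,a)\in B\}\big).$$
This is the Bellman operator of a minimiser who may use the pairs in $B$, or stop and receive $v_*$. By standard dynamic programming [6], it has a unique fixed point $v_B$, which decreases as $B$ grows, and $v\ge T_Bv$ implies $v\ge v_B$. Set
$$\Phi(B)=\big\{(s,a):q_*(s,a)>\max_b q[v_B](s,b)\big\}.$$
The map $\Phi$ preserves inclusion. Hence $\mathcal X\supseteq\Phi(\mathcal X)\supseteq\cdots$ reaches a fixed point $B^*$ within $d$ rounds, and $B^*$ contains every $B$ with $B\subseteq\Phi(B)$. Each round requires one linear program. Write $\underline v=v_{B^*}$ and $\underline q=q[\underline v]$.

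**Lemma 1.** *A decoy exists if and only if $B^*\ne\emptyset$. In that case $\underline v$ is the value of a decoy, and every decoy $\mu$ satisfies $v_\mu\ge\underline v$.*

*Proof.* Given a decoy $\mu$, let $B=\{(s,\mu(s)):v_\mu(s)<v_*(s)\}$. Then $v_B=v_\mu$, and (3) says that $B\subseteq\Phi(B)$. So $\emptyset\ne B\subseteq B^*$ and $v_\mu\ge\underline v$.

Conversely, let $B^*\neq\emptyset$. If $s$ has an action in $B^*$, let $\mu(s)$ minimise $\underline q(s,\cdot)$ among those actions. If it has none, then $B^*=\Phi(B^*)$ gives $\max_b\underline q(s,b)=v_*(s)=\underline v(s)$, and we let $\mu(s)$ be a maximiser. In both cases $\underline v(s)=\underline q(s,\mu(s))$, so $v_\mu=\underline v$. In states of the first kind the inequality in (3) holds, and it forces $v_\mu(s)<v_*(s)$. Thus $\mu$ is a decoy. ∎

**Theorem 2.** *For IV/SA or FV/SA MCES, with any start rule and initial condition, almost surely every persistent policy satisfies $v_\pi\ge\underline v$, and*
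$$\underline q\le\liminf_k q_k\le\limsup_k q_k\le q_*.$$
*In particular, $q_k\to q_*$ if there is no decoy.*

*Proof.* *Step 1. Estimates average the persistent policies.*

Let $t_k(\pi)$ count the uses of $\pi$ before time $k$. By the martingale strong law, almost surely $W_k=o(k)$, and each pair has been updated under $\pi$ at least $\sigma_{\min}t_k(\pi)-o(k)$ times. Fix such a run. Every count lies between $\sigma_{\min}k-o(k)$ and $k+O(1)$. Hence $q_k-\bar q_k\to0$, and non-persistent policies have vanishing weight in $\bar q_k$.

Let $w(s)$ be the minimum of $v_\pi(s)$ over persistent policies. It follows that
$$q[w]\le\liminf_k q_k\le\limsup_k q_k\le q_*.$$
It remains to prove $w\ge\underline v$. Put $u(s)=\max_bq[w](s,b)$ and $B=\{(s,a):q_*(s,a)>u(s)\}$.

*Step 2. Persistent actions outside $B$ have value $u$.*

Let $\pi$ be persistent and $a=\pi(s)$. For some $\rho>0$, there are arbitrarily large $k$ with $\pi_k=\pi$ and $t_k(\pi)\ge\rho k$. At these times $a$ is greedy, and $\pi$ has weight at least $\rho\sigma_{\min}-o(1)$ in $\bar q_k(s,a)$. Therefore
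$$u(s)-o(1)\le q_k(s,a)\le q_*(s,a)-\rho\sigma_{\min}\big(q_*(s,a)-v_\pi(s)\big)+o(1).$$
If $(s,a)\notin B$, this forces $v_\pi(s)=q_*(s,a)=u(s)$.

*Step 3. The set $B$ survives elimination.*

Fix $s$ and take a persistent $\pi$ with $v_\pi(s)=w(s)$. If $(s,\pi(s))\in B$, then $w(s)\ge q[w](s,\pi(s))\ge(T_Bw)(s)$.

Otherwise $w(s)=u(s)$ by Step 2, and again $u(s)\ge(T_Bw)(s)$. Indeed, this is immediate if $s$ has an action in $B$, and if it has none then $u(s)\ge v_*(s)$.

Thus $w\ge T_Bw$, so $w\ge v_B$. This gives $B\subseteq\Phi(B)$, hence $B\subseteq B^*$ and $w\ge v_B\ge\underline v$. ∎

Both known conditions on the MDP exclude decoys. Let $\mu$ be a decoy and $\ell=v_*-v_\mu$. Let $\pi_*$ be any optimal policy, and write $P_\pi$ for the transition matrix of $\pi$. Taking $a=\pi_*(s)$ in (3) gives
$$\ell(s)<\gamma(P_\mu\ell)(s)+\gamma(P_{\pi_*}\ell)(s)\qquad\text{whenever }\ell(s)>0.$$
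At a maximiser of $\ell$, this requires $\gamma>1/2$. Since $\gamma P_\mu\ell\le\ell$, it also gives $P_{\pi_*}\ell>0$ on $\{\ell>0\}$, so $\pi_*$ has a cycle in that set.

## 3 Counterexample from every decoy

Fix a decoy $\mu$. Define $m(s)=\max_aq_\mu(s,a)$ and
$$U=\{s:v_\mu(s)<v_*(s)\},\qquad D=\{s:q_*(s,\mu(s))<v_*(s)\}.$$
Then $\emptyset\ne D\subseteq U$. Choose an optimal policy $\pi_*$ that agrees with $\mu$ outside $D$.

Call $\pi$ *admissible* if $q_\mu(s,\pi(s))=v_*(s)$ for all $s\notin U$. Such actions are optimal and cannot lead into $U$. The values of an admissible policy therefore depend only on its actions in $U$, and we identify admissible policies that agree there. A *hybrid* is an admissible policy with $\pi(s)\in\{\mu(s),\pi_*(s)\}$ on $U$.

By (3), we can choose levels
$$m(s)<c(s)<q_*(s,\mu(s)),\qquad s\in U.\tag{4}$$
Let the hybrids $\pi$ and $\pi'$ differ at a single state $s\in D$. The switch $\pi\to\pi'$ is *open* if, under $\pi$ and for every admissible choice outside $U$, at least one of the following has positive probability:

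- the return from $(s,\pi'(s))$ is above $c(s)$;
- the return from $(s,\pi(s))$ is below $c(s)$.

**Theorem 3.** *Assume*

1. ***Decoy.*** *The policy $\mu$ is a decoy, with levels as in (4).*
2. ***Open path.*** *A sequence of open switches leads from $\pi_*$ to $\mu$.*

*Then there are constants $\sigma_{\min},C>0$ and a non-empty open box $\mathcal Q_0$ with the following property. For every large $M$ there is a start rule such that IV/SA MCES, started from $q_0\in\mathcal Q_0$ and $n_0\equiv M$, satisfies both of the following with probability at least $1-C/M$:*

- *$\sup_k\max_aq_k(s,a)<v_*(s)$ for every $s\in U$;*
- *a policy with value $v_\mu$ is persistent.*

*The statement also holds if returns are replaced by any unbiased finite-variance estimates whose law depends only on the pair and the policy.*

*Proof sketch.* Appendix A contains the complete proof.

*Step 1. Prepare near-ties.* Under $\pi_*$, both $\mu(s)$ and $\pi_*(s)$ have values above $c(s)$. Their estimates can thus be raised to almost the same level.

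*Step 2. Cross from $\pi_*$ to $\mu$.* Actions change one state at a time, and the drift under intermediate policies may oppose the change. A favourable run of returns along the open path overcomes this drift. After a failed attempt, policy improvement restores the near-ties, so the attempt can be repeated.

*Step 3. Reset.* Under $\mu$, every action at $s\in U$ has a value below $c(s)$. This lets us undo the upward movement of the estimates and the effect of exploration. We also keep the counts comparable, since exploration would otherwise have a large effect on rarely sampled pairs.

*Proof of Theorem 1.* Lemma 1 and Theorem 2 give the test and sufficiency. Suppose a decoy exists. With noisy returns, every switch is open. Given $(q_0,n_0)$, choose a large $M>\max_xn_0(x)$ and sample uniformly for $\sum_x(M-n_0(x))$ steps. With positive probability all counts then equal $M$, and the last return at each pair has placed the estimate in $\mathcal Q_0$. Now apply Theorem 3. ∎

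With noisy returns, $\underline v$ is therefore exactly the worst value that a start rule can make persistent.

The rings of [1] need no added noise. Let "move" pay 1 and advance with probability $\tau<1$, and let "stay" pay 0 and remain with probability $\tau'$. Otherwise the episode ends. Then $q_*(s,\text{stay})=\gamma\tau'/(1-\gamma\tau)$. Every policy has $q_\pi(s,\text{move})\ge1$, with equality for the all-"stay" policy. Hence a decoy exists exactly when $\gamma(\tau+\tau')>1$, and all-"stay" is then a decoy.

Since "move" returns $1<c(s)$ with positive probability, every switch to "stay" is open. A ring of any length is thus safe if and only if
$$\gamma(\tau+\tau')\le1.$$

## 4 Hardness for initial-visit MCES without noise

Counterexamples are often found by first removing the noise [1, 7]. We show that this can change the answer and make it harder to compute. Under *exact evaluation*, IV/SA MCES uses $\tilde q_k(x)=q_{\pi_k}(x)$, while starts are still sampled.

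**Theorem 4.** *Deciding whether a discounted MDP with rational data is safe under exact evaluation is PSPACE-hard, even with two actions per state and rewards in $\{0,-1\}$.*

We reduce from the pebble game on a directed acyclic graph with vertex set $V$. A pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. It is PSPACE-complete to decide whether a target $u_*$ can be pebbled from the empty graph with at most $J$ pebbles present at once, where $1\le J\le|V|$ [11]. We do not allow sliding moves; see [12] for the conversion between the two versions.

The MDP has a state $o$ and, for each vertex $u$, a *permit* state $e_u$ and a *pebble* state $p_u$. Each state watches a set of states:
$$I(o)=\mathcal S,\qquad I(e_u)=\{p_{u_*}\},\qquad I(p_u)=\{o,e_u\}\cup\{p_{u'}:u'\to u\}.$$
Put $S=2|V|+1$, $\kappa=1/(100S)$ and $\gamma=1-\kappa^3$. For permits, let $\theta_s=(J-\frac14)\kappa^2$ and $\beta_s=\kappa^2$. For other states, let $\theta_s=\kappa$ and $\beta_s=0$. There are two actions.

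- "Move" pays 0. It goes to each state of $I(s)$ with probability $\kappa^3(1+\theta_s)/(\gamma|I(s)|)$, and otherwise terminates.
- "Stay" pays $-1$. It jumps to each state other than $o$ with probability $\kappa^3\beta_s/\gamma$, and otherwise remains at $s$.

Appendix B proves that all-"stay" is always a decoy, but that the MDP is unsafe under exact evaluation if and only if $u_*$ can be pebbled with $J$ pebbles.

For example, take a single edge into $u_*$ and $J=1$. The resulting five-state MDP is safe under exact evaluation. By Theorem 3, it becomes unsafe when Gaussian noise of any positive variance is added to those evaluations.

## 5 Conclusion

For initial-visit MCES with sample averages and noisy returns, strict exploring starts are enough precisely on the MDPs without a decoy. At most $d+1$ linear programs decide this and find the worst persistent value. Noise makes the problem tractable because it opens every route between policies. Without it, finding a route encodes the pebble game.

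The start rules in our converse know the MDP and use the history, and their $\sigma_{\min}$ may be small. For first-visit MCES we have proved sufficiency only. There, an episode also updates the greedy pairs downstream of its start, and an exact criterion would have to account for this coupling.

## A Proof of Theorem 3

### A.1 Notation and constants

For $s\in U$, write $x_s^+=(s,\pi_*(s))$ and $x_s^-=(s,\mu(s))$. These pairs coincide outside $D$. Distances between estimates are in the maximum norm.

Every suboptimal admissible policy $\pi$ has a state $s\in U$ with
$$q_\pi(x_s^+)>q_\pi(s,\pi(s)).\tag{5}$$
Otherwise $q_\pi(s,\pi_*(s))\le v_\pi(s)$ in all states, which gives $v_*\le v_\pi$. If $\pi$ is a hybrid, then the switch to $\pi_*(s)$ is open, because either the left side of (5) exceeds $c(s)$ or the right side is below it. The only optimal hybrid is $\pi_*$. Hence an open path leads from every hybrid to $\pi_*$, and from there to $\mu$.

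Choose $\delta\in(0,1/2)$ so small that the following hold.

- **(a)** For $s\in U$, we have $m(s)+6\delta\le c(s)\le q_*(x_s^-)-6\delta$.
- **(b)** For $s\notin U$, each $q_\mu(s,a)$ either equals $v_*(s)$ or is at most $v_*(s)-6\delta$.
- **(c)** Whenever (5) holds, it holds with margin $6\delta$.
- **(d)** If a return from a pair at $s\in U$, under some policy, lies on a given side of $c(s)$ with positive probability, then with probability at least $\delta$ it lies on that side at a distance in $[2\delta,1/\delta]$.

Put $Q=1+\max_\pi\|q_\pi\|_\infty$, $\Lambda_0=e^{6Q/\delta}$ and $\Lambda=\lceil4\Lambda_0^4\rceil+1$.

Each step is *exploring* with probability $\epsilon\le1/2$, in which case the start is uniform. Otherwise it is *planned*, and uses the start specified below. Thus $\sigma_{\min}=\epsilon/d$.

### A.2 Crossing to the decoy

**Lemma 2.** *There are $h\in(0,\delta/4)$ and $\epsilon_0,C_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and large $N$. Suppose that at a stopping time:*

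- *all counts lie in $[\Lambda^{-d}N,(\Lambda-1)N]$, and $\|q\|_\infty\le Q+1$;*
- *$|q(x_s^\pm)-c(s)|\le2h$ for $s\in D$;*
- *every estimate within $\delta/2$ of $q$ has a hybrid greedy policy.*

*Then there is a plan of at most $N$ steps that, with conditional probability at least $1-C_0/N$, keeps the estimate within $\delta/4$ of its initial value and ends with*
$$q(x_s^-)-q(x_s^+)\ge h\qquad\text{for all }s\in D.\tag{6}$$

*Proof.* Define $z\in\mathbb R^D$ by $z(s)=N(q(x_s^-)-q(x_s^+))$.

Consider any of the first $N$ steps at which the estimate is within $\delta/2$ of its initial value. The policy is a hybrid, $|q(x_s^\pm)-c(s)|\le\delta$ on $D$, and all learning rates lie in $[1/(\Lambda N),\Lambda^d/N]$. Whichever pair is started,
$$\|\Delta z\|_2\le N\|\Delta q\|_\infty,\qquad \mathbb E\big[N^2\|\Delta q\|_\infty^2\big]\le C_1.$$
Expectations here are conditional on the past, and $C_1\ge1$ does not depend on $h$, $\epsilon$ or $N$.

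Let $\omega=\delta/\Lambda$. Two kinds of planned start are available, each changing one coordinate of $z$.

- **Up.** Under $\pi_*$ or $\mu$, any chosen $z(s)$ can be given mean increment at least $\omega$. By (a), it suffices to start $x_s^-$ under $\pi_*$, or $x_s^+$ under $\mu$.
- **Down.** Under any hybrid other than $\pi_*$, some coordinate with $z(s)\ge0$ can be given mean increment at most $-\omega$. Take $s$ from (5). Since $q(x_s^+)\le q(x_s^-)$, (c) shows that starting one of these two pairs works.

Let $\vartheta=1/(2\sqrt{|D|})$. For constants $R$ and $K$ chosen below, define
$$\Psi(z)=\|z\|_2+\vartheta\sum_sz(s),\qquad \psi(z)=-R\log\sum_se^{-z(s)/R},\qquad H=\Psi-K\max(\psi,0).$$
The function $\Psi$ is non-negative and 2-Lipschitz. The function $\psi$ is 1-Lipschitz, has Hessian norm at most $1/R$, and satisfies $\min z-R\log d\le\psi\le\min z$. We proceed in *moves* of three types.

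*Case 1: $\psi>0$.* The policy is $\mu$. Apply Up for one step to the smallest coordinate, where $\partial_s\psi\ge1/d$. Then
$$\mathbb E\Delta\psi\ge(1-\epsilon)\omega/d-\epsilon C_1-C_1/R.$$

*Case 2: $\psi\le0$ and $\|z\|_2>R$.* Here $\partial_s\Psi=z(s)/\|z\|_2+\vartheta$. Under $\pi_*$ we have $z\le0$, and we apply Up for one step to the smallest coordinate, where $\partial_s\Psi\le-\vartheta$. Under any other hybrid we apply Down for one step, at a coordinate where $\partial_s\Psi\ge\vartheta$. The inequality
$$\|z+y\|_2\le\|z\|_2+\frac{\langle z,y\rangle}{\|z\|_2}+\frac{\|y\|_2^2}{2\|z\|_2}$$
then gives
$$\mathbb E\Delta H\le\mathbb E\Delta\Psi\le-(1-\epsilon)\vartheta\omega+2\epsilon C_1+C_1/R.$$

Fix $R$ large and $\epsilon_0$ small, so that $\mathbb E\Delta\psi\ge\omega/(2d)$ in Case 1 and $\mathbb E\Delta H\le-\vartheta\omega/2$ in Case 2. In Case 1 it follows that $\mathbb E\Delta H\le2C_1-K\omega/(2d)$.

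*Case 3: $\psi\le0$ and $\|z\|_2\le R$.* Follow a shortest open path from the current hybrid to $\mu$. For each switch, repeat the start that witnesses its openness until the switch occurs. Afterwards, for each $s\in D$, start $x_s^+$ until $z(s)\ge1+R\log d$. The mean return of these last starts is below $c(s)$, so (d) applies to them too.

Call a step *favourable* if it is planned and its return falls in the interval from (d) on the required side. This has probability at least $\delta/2$. End the move immediately after any unfavourable step.

A favourable step moves $z(s)$ in the required direction by between $\omega$ and $\omega'=2\Lambda^d/\delta$, and leaves the policy unchanged at other states. Each switch therefore takes at most $1+\max(R,\omega')/\omega$ steps and leaves $|z(s)|\le\omega'$. So the move has at most $L$ steps, where $L$ does not depend on $K$, $h$, $\epsilon$ or $N$. If all its steps are favourable, it ends with $\psi\ge1$. Hence
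$$\mathbb E\Delta H\le2C_1L-K(\delta/2)^L.$$

*Combining the cases.* Fix $K$ so large that $\mathbb E\Delta H\le-\alpha$ in all three cases, where $\alpha=\vartheta\omega/2$. The increments of $H$ over a move have bounded second moments.

Stop after a move if (6) holds, if the estimate is more than $\delta/4$ from its initial value, or if the number of moves has reached
$$T=\big\lceil2(8\sqrt d+K)hN/\alpha\big\rceil.$$
Choose $h$ so small that $2C_1LT\le\delta N/4$ for large $N$. Then there are at most $N$ steps. For large $N$ we also have $L\omega'/N\le\delta/4$. Thus every step begins within $\delta/2$ of the initial estimate, as assumed above.

The path length of $Nq$ during one move has mean at most $C_1L$ and bounded second moment. By Chebyshev's inequality for martingales, the total path length is at most $2C_1LT\le\delta N/4$, except with probability $O(1/T)$.

Initially $H\le8\sqrt d\,hN$, and $H\ge-KhN$ whenever (6) fails. If (6) still fails after $T$ moves, the martingale part of $H$ is therefore at least $\alpha T/2$. This also has probability $O(1/T)=O(1/N)$. ∎

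### A.3 The sampling strategy

Set $\zeta=h/100$. Choose $\epsilon\le\epsilon_0$ with $4Q\epsilon d\Lambda^{d+1}\le\zeta$, and take $M\ge2Q/\zeta$ large enough for Lemma 2. Define
$$q^\circ(x_s^-)=c(s)-3\delta\quad(s\in U),\qquad q^\circ(x)=q_\mu(x)\quad\text{for all other pairs}.$$
Let $\mathcal Q_0$ be the open box of radius $\delta$ around $q^\circ$. Then $\|\bar q_k\|_\infty\le Q$ for all $k$, and one step changes $\bar q$ by at most $\zeta$.

*Controlling the noise.* For any plan, with probability $1-O(1/M)$ the following hold for all $k$:
$$\|q_k-\bar q_k\|_\infty\le\zeta,\qquad \#\{\text{exploring steps before }k\}\le2\epsilon(k+M).\tag{7}$$
Indeed, $Y_k=\sum_{i<k}\Delta W_i(x)/(n_i(x)+1)$ is a martingale with variance $O(\sum_{n>M}n^{-2})$. Summation by parts gives $|W_k(x)|\le2n_k(x)\sup_i|Y_i|$, and Doob's inequality yields the first bound. The second follows in the same way from the centred indicators of exploration, with weights $1/(i+1+M)$.

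If (7) is violated outside Phase 4 below, or if that phase fails, the rule samples uniformly thereafter. We analyse runs on which (7) always holds and Phase 4 always succeeds.

*The invariant.* Let $N_j=\Lambda^jM$. We show that cycle $j\ge0$ begins with
$$\|\bar q-q^\circ\|_\infty\le\delta,\qquad N_{j-d}\le n(x)\le N_j\quad\text{for all }x.\tag{8}$$
This holds for $j=0$. We analyse cycle $j$ for as long as all counts are at most $N_{j+1}$, and verify afterwards that this limit is never reached.

During that time $k+M\le dN_{j+1}$. By (7), the reciprocals of the counts at the exploring steps of the cycle sum to at most $2\epsilon d\Lambda^{d+1}\le\zeta/(2Q)$. These steps therefore move each coordinate of $\bar q$ by at most $\zeta$ in total, and multiply each count by at most 2. In each comparison below, exploration, overshoot and the difference $q-\bar q$ contribute less than $10\zeta$. A margin of $h$ thus determines the greedy action.

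Pairs outside $U$ will be planned only under $\mu$. They stay within $\delta+\zeta$ of $q_\mu$ in $\bar q$, so every policy is admissible by (b).

*Phase 1. Top up one count.* Let $y_j$ run cyclically through $\mathcal X$. Start $y_j$ until its count is at least $N_j$.

If $y_j$ is not one of the pairs $x_s^-$, the policy remains $\mu$ and $\bar q(y_j)$ moves towards $q^\circ(y_j)$. If $y_j=x_s^-$, then whenever $\bar q(y_j)\ge c(s)-4\delta$ the policy is $\mu$ and the update lowers $\bar q(y_j)$. In either case,
$$\bar q(s,a)\le c(s)-2\delta+\zeta\qquad\text{for all }s\in U\text{ and all }a.\tag{9}$$

*Phase 2. Raise the optimal actions.* Continue until $\bar q(x_s^+)\ge c(s)$ for all $s\in U$.

If the current policy $\pi$ is optimal, start a pair $x_s^+$ that is still below its level. Otherwise take $s$ from (5). Greediness gives $\bar q(x_s^+)\le\bar q(s,\pi(s))+2\zeta$. By (c),
$$q_\pi(x_s^+)-\bar q(x_s^+)\ge\delta\qquad\text{or}\qquad\bar q(s,\pi(s))-q_\pi(s,\pi(s))\ge\delta.$$
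Start the corresponding pair.

Planned steps raise only the pairs $x_s^+$, and only while they are below $c(s)$. They lower only other pairs. At the end, $\bar q(x_s^+)\in[c(s),c(s)+2\zeta]$, and (9) still holds for all other pairs.

*Phase 3. Raise the decoy actions.* For each $s\in D$ in turn, start $x_s^-$ until $\bar q(x_s^-)\ge c(s)-h$. The policy remains $\pi_*$, and each target exceeds the current value by at least $6\delta$.

*Phase 4. Cross.* Apply Lemma 2 with $N=N_j$. Its conditions on the estimates follow from Phases 2 and 3, and its condition on the counts is checked below. The policy is now $\mu$, with margin $h$, and $|q(x_s^-)-c(s)|\le\delta$ on $U$.

*Phase 5. Refresh the rivals.* Start each pair other than the $x_s^-$ until its count is at least $\lceil4Q/\delta\rceil$ times its value at the beginning of the phase.

These pairs move towards $q_\mu$, which is at most $c(s)-6\delta$ on $U$. The pairs $x_s^-$ move only through exploration, so the policy remains $\mu$. Every refreshed pair ends with $|\bar q(x)-q_\mu(x)|\le\delta/2$.

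*Phase 6. Lower the decoy actions.* For each $s\in U$ in turn, start $x_s^-$ until $\bar q(x_s^-)\le c(s)-3\delta$. The policy remains $\mu$, and each target is at least $3\delta$ below the current value. This restores the first condition in (8).

### A.4 Counts and conclusion

In each of Phases 2, 3 and 6, the planned updates at a pair $x$ move $\bar q(x)$ in a fixed direction, each by at least $\delta/n_{k+1}(x)$. Their total displacement is at most $2Q+\zeta\le3Q$. Since $\log(n_{k+1}/n_k)\le2/n_{k+1}$, they multiply the count by at most $\Lambda_0$. The same bound holds in Phase 5.

Now follow $\max(n(x),N_j)$, which equals $N_j$ at the start of the cycle. Planned steps in Phase 1 leave it unchanged. Those in Phases 2, 3, 5 and 6 multiply it by at most $\Lambda_0^4$. Phase 4 and the exploring steps each at most double it. Thus
$$n(x)\le4\Lambda_0^4N_j\le(\Lambda-1)N_j.$$
So the limit $N_{j+1}$ is never reached, Lemma 2 applies, and the cycle ends. Every pair is topped up once in any $d$ consecutive cycles, and all counts are at least $M$. This gives (8) for $j+1$.

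The total failure probability is $O(1/M)+\sum_jC_0/N_j=O(1/M)$. On the remaining runs, $\max_aq_k(s,a)\le c(s)+\delta<v_*(s)$ for all $k$ and all $s\in U$. Phase 5 of cycle $j$ lasts at least $N_{j-d}$ steps and ends before time $dN_{j+1}$. There are finitely many policies, so one with value $v_\mu$ is persistent. ∎

## B Proof of Theorem 4

### B.1 Action values

The all-"move" policy is the unique optimal policy, and $v_*=0$. Given $\pi$, call a state *marked* if $\pi$ stays there, and let $j$ be the number of marked states other than $o$. Put $\ell=-\kappa^3v_\pi$, which takes values in $[0,1]$. Then
$$g(s):=-q_\pi(s,\text{move})=\frac{1+\theta_s}{|I(s)|}\sum_{y\in I(s)}\ell(y),$$
$$f(s):=-q_\pi(s,\text{stay})=1+\gamma\kappa^{-3}\ell(s)+\beta_s\sum_{y\ne o}\big(\ell(y)-\ell(s)\big).$$
For every policy, $g(s)\le1+\theta_s\le1+\kappa$ and $f(s)\ge1$.

At a marked state, $\ell(s)=\kappa^3f(s)$. This gives $\ell(s)=1$ if $s$ is not a permit, and $\ell(s)\ge1-S\kappa^2$ if it is. In both cases $f(s)>2$.

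At an unmarked state, $\ell(s)=\kappa^3g(s)\le2\kappa^3$, and so
$$f(s)=1+\gamma g(s)+\beta_s(j+\xi),\qquad|\xi|\le S^2\kappa^2+2S\kappa^3\le0.01.\tag{10}$$

Call $s$ *late* if all of $I(s)$ is marked. Call it *early* if $s$ and all of $I(s)$ are unmarked and, when $s$ is a permit, $j<J$. Let $\lambda_s=(J-\frac12)\kappa^2$ for permits and $\lambda_s=\kappa/2$ otherwise. Four bounds hold.

1. **If $s$ is late, then $g(s)>1+\lambda_s$.** For a permit, $g(s)=1+\theta_s$. Otherwise $g(s)\ge(1+\kappa)(1-\kappa/100)$.
2. **If $s$ is not late, then $g(s)<1$.** One unmarked watched state gives $g(s)\le(1+\kappa)(1-50\kappa)$.
3. **If $s$ is early, then $f(s)<1+\lambda_s$.** Use $g(s)\le4\kappa^3$ in (10).
4. **If $s$ is not early, then $f(s)>1+\theta_s$.** This is clear if $s$ is marked. Otherwise use (10): either a watched state is marked and $\gamma g(s)\ge50\kappa$, or $s$ is a permit and $j\ge J$.

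Let $\mu$ be the all-"stay" policy. Under $\mu$ we have $\ell\equiv1$, so
$$\max_aq_\mu(s,a)=-1-\theta_s<-1=q_*(s,\text{stay}).$$
Thus $\mu$ is a decoy with $U=D=\mathcal S$, and the levels $c(s)=-1-\lambda_s$ satisfy (4).

### B.2 A pebbling gives a counterexample

By bounds 1 and 3, marking an early or late state is an open switch under exact evaluation. Unmarking is always open, since $f(s)>2$ at marked states.

Suppose $u_*$ can be pebbled with $J$ pebbles. Start with no state marked, and mark $o$, which is early. Follow the pebbling until it first reaches $u_*$. To place a pebble on $u$, mark $e_u$, which is early, then mark $p_u$, which is now late, and then unmark $e_u$. To remove a pebble from $u$, unmark $p_u$.

Once $p_{u_*}$ is marked, every permit is late. Mark them all, and then mark the remaining pebble states in topological order. This is an open path to $\mu$, so the MDP is unsafe by Theorem 3.

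### B.3 A counterexample gives a pebbling

Almost surely every pair is updated infinitely often. Consider such a run with $q_k\not\to q_*$. All limit points of $q_k(x)$ lie between the smallest and largest values of $q_\pi(x)$ over policies used infinitely often. In particular,
$$\liminf_kq_k(s,\text{move})\ge-1-\theta_s,\qquad\limsup_kq_k(s,\text{stay})\le-1.\tag{11}$$

*A state that is marked infinitely often is late infinitely often and early infinitely often.* Otherwise bound 2 or bound 4, together with (11), would make "move" strictly greedy there at all large times.

*At all large times, a state can become marked only if it is early or late.* An update changes the policy only at the updated state. Suppose $s$ is neither early nor late, and $k$ is large. By (11) and bounds 2 and 4, the target for "move" exceeds the estimate for "stay", and the target for "stay" is below the estimate for "move". Neither update can then mark $s$.

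Since $q_k\not\to q_*$, some state is marked infinitely often. By the first observation, so is every state it watches. Permits watch $p_{u_*}$ and pebble states watch $o$, so $o$ is marked infinitely often. As $I(o)=\mathcal S$, the run passes infinitely often from no state marked to all states marked.

Take such a passage after the second observation has begun to apply, and consider the last time within it that $o$ becomes marked. Because $o$ watches itself, it was not late. It was therefore early, and is now the only marked state.

From this time until $p_{u_*}$ is first marked, no pebble state is early and no permit is late. Hence $p_u$ can be marked only when $e_u$ and the pebble states of all predecessors of $u$ are marked. Likewise, $e_u$ can be marked only when $j<J$.

Call $u$ *occupied* if $e_u$ or $p_u$ is marked. A vertex becomes occupied only when its permit is marked, and at that moment fewer than $J$ vertices are occupied. The marked pebble states therefore trace a legal pebbling of $u_*$ with at most $J$ pebbles.

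The MDP can be constructed in polynomial time, and PSPACE is closed under complement. This proves Theorem 4. ∎
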